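# Wrong limits and divergence in Dual Approximate Dynamic Programming with unit-specific information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional expectation relaxations of an almost sure constraint are consistent under Kudo convergence, and Dual Approximate Dynamic Programming (DADP) solves them when all units share one information process. We show that the resulting guarantee fails when each unit has its own process, although the costs are smooth and strongly convex. With one stage, deterministic costs and a continuously distributed demand, every feasible dispatch with equal expected marginal costs is a limit of DADP outputs along Kudo-convergent information. On a finite probability space with at least two stages, DADP converges on every problem if and only if the information is common. If the algorithm is stopped at the best iteration, its worst-case error is a power of the information error. For condition number $\kappa$, the exponent tends to $8(\kappa+1)/(\kappa+3)^2$ as the step tends to zero. Changing one term of the price update restores a linear error bound.

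## 1 Introduction

Many stochastic optimization problems ask $N$ units, each with its own cost, to meet a random demand together:

$$\min_U\ J(U):=\sum_{i=1}^N J_i(U^i)\qquad\text{s.t.}\quad \sum_{i=1}^N U^i=D\quad\text{a.s.}\tag{1}$$

Price decomposition splits (1) into $N$ subproblems. The price, however, depends on the whole past, which puts these subproblems beyond the reach of dynamic programming. In the version of DADP due to Barty, Carpentier, Cohen and Girardeau [1], unit $i$ is therefore shown only the conditional expectation of the price given an information variable $Y^i_t$.

Two results support this method. When all units use the same variable, DADP solves the relaxation of (1) in which the constraint holds in conditional expectation [1, Prop. 2], [5, Prop. 1]. Leclère [9, Thms. 2 and 4] proved, under continuity assumptions, that such relaxations epi-converge to the original problem when the conditioning σ-algebras Kudo-converge to the full information.

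Yet the algorithm is defined in [1] with one variable per unit, and the relaxed constraint (16f) of [9] is written in the same way. The option is natural, since different units can afford different grids. It is also noted in [5, footnote 6], with a pointer to Girardeau's thesis, which we have not consulted. We know of no convergence analysis that covers it.

We study this case for smooth, strongly convex costs. The relaxations still converge, in agreement with [9], but the algorithm no longer solves them.

- **Wrong limits.** With one stage, deterministic costs and finite σ-algebras, the iteration converges. As the information increases to full information, its output can tend to any feasible dispatch satisfying $N-1$ scalar equations, provided the demand has a continuous law and the probability space is countably generated (Theorem 5). Consistency for every demand is equivalent to Kudo convergence together with a uniform spectral gap (Theorem 6).
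- **Divergence.** On a finite probability space with at least two stages, any difference between the information of two units makes DADP diverge on some quadratic problem, for every constant step (Theorem 7).
- **Best accuracy.** Early stopping recovers only a power of the information error. We find the exact worst-case exponent in the limit of small steps (Theorem 8).

Related mechanisms are known elsewhere. Nearly dependent components make additive regression ill-conditioned [4], and our spectral gap is an inf-sup condition in the sense of Brezzi [3]. Iterative tomography can diverge when a projector and its backprojector do not match [7]. Disagreement about dual variables also obstructs asynchronous primal-dual methods [8].

Section 2 fixes the model. Section 3 contains the main results, and Section 4 gives two small examples. Section 5 modifies the price update so that Kudo convergence is sufficient again.

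## 2 Problem statement

Let $(\Omega,\mathcal F,\mathbb P)$ carry a filtration $\mathcal F_1\subset\dots\subset\mathcal F_T=\mathcal F$. Events and σ-algebras are taken modulo null sets. Let $\mathcal H$ be the Hilbert space of adapted real processes with $\|U\|^2=\sum_t\mathbb E(U_t^2)<\infty$, and give $\mathcal H^N$ the product Hilbert norm. We take $N\ge2$ and $D\in\mathcal H$.

**Standing assumption.** Each $J_i:\mathcal H\to\mathbb R$ is $a$-strongly convex and has a $b$-Lipschitz gradient. We write $\kappa=b/a$.

State variables are eliminated, so $J_i$ may depend on the whole control history. The controls are unbounded unless stated otherwise.

The response of unit $i$ to a price $\lambda\in\mathcal H$ is

$$S_i(\lambda)=\arg\min_U\{J_i(U)-\langle\lambda,U\rangle\}=(\nabla J_i)^{-1}(\lambda).$$

It is the $(1/a)$-Lipschitz gradient of a $(1/b)$-strongly convex function. The Baillon–Haddad theorem [2, Ch. 18] says that an $L$-Lipschitz gradient of a convex function is $(1/L)$-cocoercive. Applied to $S_i-\mathrm{Id}/b$, it gives

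$$aS_i-c_+\mathrm{Id}\ \text{ is } c_-\text{-Lipschitz},\qquad c_\pm=\tfrac12(1\pm1/\kappa).\tag{2}$$

Hence $aS_i$ is 1-Lipschitz, and $\mathrm{Id}-haS_i$ is $(1-h/\kappa)$-Lipschitz for $0<h\le1$. Problem (1) has a unique solution $U_*$, and $U_*^i=S_i(\lambda_*)$ for a unique price $\lambda_*$.

Unit $i$ has information σ-algebras $\mathcal G^i_t=\sigma(Y^i_t)\subset\mathcal F_t$. They define an orthogonal projection $P_i$ on $\mathcal H$ by $(P_i\lambda)_t=\mathbb E(\lambda_t\mid\mathcal G^i_t)$. With exact expectations and steps $\rho_k>0$, the algorithm of [1, §2] is

$$\lambda_0=0,\qquad U^i_k=S_i(P_i\lambda_k),\qquad r_k=D-\sum_iU^i_k,\qquad\lambda_{k+1}=\lambda_k+\rho_kr_k.\tag{3}$$

A constant step $\rho\le a/N$ is called *standard*. If every $P_i$ is the identity, (3) is Uzawa's algorithm, which is a contraction for standard steps. The relaxation corresponding to [9, (16)] is

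$$\min_U J(U)\qquad\text{s.t.}\quad P_j\Big(\sum_iU^i-D\Big)=0,\quad j=1,\dots,N.\tag{4}$$

We index sequences of information structures by $n$. The information *Kudo-converges* if $\mathbb P(A\mid\mathcal G^i_{t,n})\to1_A$ in probability for all $i$, $t$ and $A\in\mathcal F_t$. Equivalently, $P_{i,n}\lambda\to\lambda$ for all $i$ and all $\lambda\in\mathcal H$ [9, Lemma 1].

## 3 Convergence and divergence results

### 3.1 Preliminaries

The relaxation itself is accurate as soon as one unit is well informed.

**Lemma 1.** *The solution $\tilde U$ of (4) satisfies $\|\tilde U-U_*\|\le\frac{2\sqrt N}{a}\min_j\|\lambda_*-P_j\lambda_*\|$.*

*Proof.* The process $Z=\sum_i(U_*^i-\tilde U^i)$ lies in $\ker P_j$ for every $j$. Since $J(\tilde U)\le J(U_*)$, strong convexity gives

$$\tfrac a2\|\tilde U-U_*\|^2\le\langle\lambda_*,Z\rangle=\langle\lambda_*-P_j\lambda_*,Z\rangle\le\sqrt N\,\|\lambda_*-P_j\lambda_*\|\,\|\tilde U-U_*\|.\qquad\square$$

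By the *static case* we mean that $T=1$, that $J_i(U)=\mathbb E\,j_i(U)$ for functions $j_i:\mathbb R\to\mathbb R$, and that each $\mathcal G^i$ is finite. In this case, let $\Pi$ be the orthogonal projection onto $V=L^2(\mathcal G^1)+\dots+L^2(\mathcal G^N)$.

**Lemma 2.** *In the static case with a standard step, $U_k$ converges to the unique solution $\bar U$ of*

$$\min_U J(U)\qquad\text{s.t.}\quad U^i\in L^2(\mathcal G^i),\quad\sum_iU^i=\Pi D.\tag{5}$$

*Moreover, $\mathbb E\,j_i'(\bar U^i)$ does not depend on $i$.*

*Proof.* Problem (5) is finite-dimensional, feasible and strongly convex, with affine constraints. It therefore has a multiplier $\bar\lambda\in V$. As $j_i'(\bar U^i)$ is $\mathcal G^i$-measurable, the optimality condition is $j_i'(\bar U^i)=P_i\bar\lambda$. Taking expectations proves the last claim.

Put $e_k=\Pi\lambda_k-\bar\lambda$. Each $U^i_k$ is $\mathcal G^i$-measurable and $P_i\Pi=P_i$. Hence $e_{k+1}=e_k-\rho\sum_i(U^i_k-\bar U^i)$, and

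$$\langle e_k,U^i_k-\bar U^i\rangle=\langle P_i\lambda_k-P_i\bar\lambda,\,U^i_k-\bar U^i\rangle\ge a\|U^i_k-\bar U^i\|^2.$$

It follows that $\|e_{k+1}\|^2\le\|e_k\|^2-\rho(2a-\rho N)\|U_k-\bar U\|^2$. Thus $\sum_k\|U_k-\bar U\|^2<\infty$. $\square$

The output $\bar U$ is feasible for (4). However, (5) first makes the imbalance as small as possible, and considers cost only afterwards. This priority persists however small the imbalance becomes.

### 3.2 Limits in the static case

A *cutting* is a finite sequence of events $B_1,\dots,B_m$, each assigned to one unit, called its owner. We require $B_l$ to lie in an atom $A$ of $\sigma(B_1,\dots,B_{l-1})$, with $0<\mathbb P(B_l)<\mathbb P(A)$. The σ-algebra $\mathcal G^i$ is generated by the events that unit $i$ owns. The atoms of $\sigma(B_1,\dots,B_m)$ are called *cells*.

**Lemma 3.** *For a cutting, $\Pi D$ equals the mean of $D$ on each cell. Any two feasible points of (5) differ by a constant vector.*

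*Proof.* Each $B_l$ splits exactly one earlier cell, and exactly one atom of its owner's earlier σ-algebra. By induction, $1,1_{B_1},\dots,1_{B_m}$ form a basis of $L^2(\sigma(B_1,\dots,B_m))$. Likewise, $1$ and the indicators owned by $i$ form a basis of $L^2(\mathcal G^i)$.

Hence $V=L^2(\sigma(B_1,\dots,B_m))$. Also, a relation $\sum_i\varphi^i=0$ with $\varphi^i\in L^2(\mathcal G^i)$ forces every $\varphi^i$ to be constant. $\square$

The next lemma uses cells of very small probability to steer the feasible points of (5) toward any target.

**Lemma 4.** *Suppose that $D$ has a continuous distribution function, and let $g\in(L^2)^N$ satisfy $\sum_ig^i=D$. Let $\mathcal C\subset\mathcal F$ be a finite σ-algebra and let $\varepsilon>0$. Every cutting has an extension such that:*

1. *problem (5) has a feasible point within $\varepsilon$ of $g$;*
2. *for every $i$, each event of $\mathcal C$ differs from some event of $\mathcal G^i$ on a set of probability at most $\varepsilon$.*

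*Proof.* Let $u$ be feasible for (5) under the given cutting. Enlarge $\mathcal C$ so that it contains the cells and $\|g-\mathbb E(g\mid\mathcal C)\|\le\varepsilon/2$.

For $w\in\mathbb R^N$, write $s(w)=\sum_iw^i$. Let $u_A\in\mathbb R^N$ be the value of $u$ on a cell $A$. By Lemma 3, $s(u_A)$ is the mean of $D$ on $A$. Since $D$ is not constant on $A$, this mean belongs to the open interval $I_A=(\operatorname{ess\,inf}_AD,\operatorname{ess\,sup}_AD)$.

*Paths.* Let $C\subset A$ be an atom of $\mathcal C$, and let $g_C\in\mathbb R^N$ be the mean of $g$ on $C$. The set $s^{-1}(I_A)$ is open and connected, so any two of its points are joined by a polygonal path in it with edges parallel to the axes.

We can therefore choose points $w_{C,0}=u_A,w_{C,1},\dots,w_{C,L}$ in this set and units $i_{C,1},\dots,i_{C,L}$ such that:

- $w_{C,l}-w_{C,l-1}$ vanishes outside coordinate $i_{C,l}$;
- $w_{C,L}$ agrees with $g_C$ in coordinates $2,\dots,N$.

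By adding zero steps, we arrange that every unit occurs on every path and that $L$ is the same for all $C$.

*Small events.* We use the following form of Lyapunov's theorem [6]. On an atomless space, given measurable $\psi_1,\dots,\psi_q\ge0$ with sum at most 1, there are disjoint events $R_l$ with $\mathbb P(R_l)=\mathbb E\psi_l$ and $\mathbb E(D1_{R_l})=\mathbb E(D\psi_l)$. Our space is atomless because $D$ has a continuous law.

For any $x\in I_A$, a mixture of the normalized indicators of $A\cap\{D<x\}$ and $A\cap\{D>x\}$ is a bounded probability density under which $D$ has mean $x$. Apply Lyapunov's theorem to finitely many such densities, multiplied by a small $\tau>0$. We obtain disjoint events of probability $\tau$:

- $R_A\subset A$, on which $D$ has mean $s(u_A)$;
- $R_{C,l}\subset A$, for $C\subset A$ and $1\le l\le L$, on which $D$ has mean $s(w_{C,l})$.

Let $R$ be their union. For small $\tau$, every $C'=C\setminus R$ has positive probability.

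*The extension.* For each $C$ in turn, append the events

$$B_{C,l}=C'\cup R_{C,l}\cup\dots\cup R_{C,L},\qquad l=1,\dots,L,$$

with owners $i_{C,l}$, and then $B_{C,L+1}=C'$ with owner 1. This is a cutting. Indeed, $B_{C,1}$ lies in what remains of $A$ and misses $R_A$, while $B_{C,l+1}=B_{C,l}\setminus R_{C,l}$. The new cells are the events $R_A$, $R_{C,l}$ and $C'$.

Obtain $w_{C,L+1}$ from $w_{C,L}$ by changing the first coordinate so that $s(w_{C,L+1})$ is the mean of $D$ on $C'$. Set

$$u'=u+\sum_C\sum_{l=1}^{L+1}(w_{C,l}-w_{C,l-1})1_{B_{C,l}}.$$

Coordinate $i$ of $u'$ is measurable for the new $\mathcal G^i$. The vector $u'$ equals $u_A$ on $R_A$, $w_{C,l}$ on $R_{C,l}$, and $w_{C,L+1}$ on $C'$. By Lemma 3, it is feasible for (5).

Now let $\tau\to0$ with the paths fixed. Then $\mathbb P(R)\to0$. Also $w_{C,L+1}\to g_C$, because $s(g_C)$ is the mean of $D$ on $C$. Thus $u'\to\mathbb E(g\mid\mathcal C)$ in $L^2$, which gives claim 1. Every unit owns some $B_{C,l}$, and this event differs from $C$ only inside $R$. This gives claim 2. $\square$

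We can now describe all the possible limits. Write $\bar U_n$ for the output of DADP under the $n$-th information structure.

**Theorem 5.** *In the static case, suppose that $\mathcal F$ is countably generated and that $D$ has a continuous distribution function. For $g\in(L^2)^N$, the following are equivalent.*

1. *$\sum_ig^i=D$ and $\mathbb E\,j_1'(g^1)=\dots=\mathbb E\,j_N'(g^N)$.*
2. *There are increasing sequences of finite σ-algebras $(\mathcal G^i_n)_n$, each Kudo-converging to $\mathcal F$, such that $\bar U_n\to g$ in $L^2$.*

*In particular, $\lim_nJ(\bar U_n)$ can be any number in $[J(U_*),\infty)$.*

*Proof.* Assume 2. We have $\|D-\Pi_nD\|\le\|D-P_{1,n}D\|\to0$, and each $j_i'$ is Lipschitz. Passing to the limit in Lemma 2 gives 1.

Assume 1. Choose increasing finite σ-algebras $\mathcal C_n$ that generate $\mathcal F$. Starting from the empty cutting, apply Lemma 4 repeatedly, with $\mathcal C_n$ and $\varepsilon=1/n$. We obtain increasing σ-algebras $\mathcal G^i_n$ and feasible points $u_n\to g$. Each $\sigma(\bigcup_n\mathcal G^i_n)$ contains every $\mathcal C_m$, so martingale convergence gives Kudo convergence.

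By Lemma 3, $\bar U_n=u_n+c_n$ with $c_n\in\mathbb R^N$ and $\sum_ic_n^i=0$. Both $\sum_ic^i_n\mathbb E\,j_i'(\bar U^i_n)$ and $\sum_ic^i_n\mathbb E\,j_i'(g^i)$ therefore vanish. Hence

$$a|c_n|^2\le\sum_ic_n^i\,\mathbb E\big(j_i'(\bar U_n^i)-j_i'(u_n^i)\big)=\sum_ic_n^i\,\mathbb E\big(j_i'(g^i)-j_i'(u_n^i)\big)\le b\,|c_n|\,\|g-u_n\|.$$

Thus $c_n\to0$, which proves 2.

For the last claim, take a nonzero centred $Z\in L^2$. Minimize $J(U_*+x(Z,-Z,0,\dots,0)+c)$ over constant vectors $c$ with zero sum. The minimizing dispatch satisfies 1. The minimum is a finite convex function of $x\in\mathbb R$, equals $J(U_*)$ at $x=0$, and is at least $J(U_*)+ax^2\|Z\|^2$. It therefore takes every value in $[J(U_*),\infty)$. $\square$

We next identify the condition that must be added to Kudo convergence. Let $\gamma_n$ be the smallest nonzero eigenvalue of $\sum_iP_{i,n}$.

**Theorem 6.** *In the static case, fix the costs and a sequence of information structures. Then $\bar U_n\to U_*$ for every $D\in L^2$ if and only if the information Kudo-converges and $\inf_n\gamma_n>0$. If $\inf_n\gamma_n=0$, then $\sup_nJ(\bar U_n)=\infty$ for a dense $G_\delta$ set of demands.*

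*Proof.* Let $K_n:\prod_iL^2(\mathcal G^i_n)\to L^2$ be the summation map. Since $K_nK_n^*=\sum_iP_{i,n}$, its pseudo-inverse has norm $\|K_n^\dagger\|=\gamma_n^{-1/2}$.

Put $Q_n=(P_{i,n}U_*^i)_i$. The point $Q_n+K_n^\dagger(D-K_nQ_n)$ is feasible for (5), and lies within $(1+\sqrt{N/\gamma_n})\|Q_n-U_*\|$ of $U_*$. On the feasible set of (5), $J$ differs by a constant from

$$J(U)-J(U_*)-\Big\langle\lambda_*,\sum_i(U^i-U^i_*)\Big\rangle.$$

This expression lies between $\frac a2\|U-U_*\|^2$ and $\frac b2\|U-U_*\|^2$. Therefore

$$\|\bar U_n-U_*\|\le\sqrt\kappa\,\big(1+\sqrt{N/\gamma_n}\big)\|Q_n-U_*\|,$$

which proves sufficiency.

If $\inf_n\gamma_n=0$, the Banach–Steinhaus theorem gives $\sup_n\|K_n^\dagger D\|=\infty$ on a dense $G_\delta$ set. As $K_n^\dagger D$ is the feasible point of least norm, $\bar U_n$ and $J(\bar U_n)$ are then unbounded.

Finally, assume convergence for every demand. Given $i$ and $X\in L^2$, the demand $D=\sum_lS_l(j_i'(X))$ has $U^i_*=X$. So $\|X-P_{i,n}X\|\le\|X-\bar U^i_n\|\to0$. $\square$

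### 3.3 Dynamic problem

With two stages or more, the iteration itself can diverge. The next theorem shows that the common-information hypothesis of [1] is necessary. We call a cost *quadratic* if it has the form $\frac12\mathbb E(U^\top QU)$, where $Q$ is a possibly random, positive definite $T\times T$ matrix.

**Theorem 7.** *Let $\Omega$ be finite and $T\ge2$, and fix an information structure.*

1. *If $\mathcal G^1_t=\dots=\mathcal G^N_t$ for every $t$, the controls $U_k$ converge for every problem and every standard step.*
2. *Otherwise there are quadratic costs such that $\|U_k\|\to\infty$ for every demand outside a hyperplane and every sequence of positive steps with $\sum_k\rho_k=\infty$.*

*Proof.* Part 1 is the case treated in [1]. If $P$ is the common projection, then $P\lambda_k$ is obtained by iterating $P$ composed with Uzawa's map, which is a contraction.

For part 2, discard the scenarios of probability zero. After relabelling the units, we have $\mathcal G^2_t\not\subset\mathcal G^1_t$ for some $t$. Choose scenarios $\omega,\omega'$ in the same atom of $\mathcal G^1_t$ and in different atoms of $\mathcal G^2_t$. Fix any stage $s\ne t$.

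For a stage $r$ and a scenario $\eta$, define $e_{r,\eta}\in\mathcal H$ as follows. At stage $r$ it equals $1_A/\mathbb P(A)$, where $A$ is the atom of $\mathcal F_r$ containing $\eta$. At other stages it vanishes. The product $\langle P_ie_{r,\eta},e_{r',\eta'}\rangle$ equals $1/\mathbb P(B)$ if $r=r'$ and $\eta,\eta'$ lie in the same atom $B$ of $\mathcal G^i_r$. Otherwise it is zero.

Set

$$v_1=e_{s,\omega}+e_{t,\omega},\qquad v_2=2e_{s,\omega}+e_{t,\omega},\qquad v_3=e_{t,\omega'},$$

and assign these vectors to units $i(1)=1$, $i(2)=2$ and $i(3)=1$. With $\alpha_i=\|P_ie_{s,\omega}\|^2>0$ and $\beta_i=\|P_ie_{t,\omega}\|^2>0$, we find

$$G:=\big(\langle P_{i(q)}v_q,v_{q'}\rangle\big)_{q,q'}=\begin{pmatrix}\alpha_1+\beta_1&2\alpha_1+\beta_1&\beta_1\\2\alpha_2+\beta_2&4\alpha_2+\beta_2&0\\\beta_1&\beta_1&\beta_1\end{pmatrix},\qquad\det G=-\alpha_1\beta_1\beta_2<0.$$

Let $L_1=\operatorname{span}(v_1,v_3)$, $L_2=\operatorname{span}(v_2)$, and $L_i=\{0\}$ for $i>2$. Put $L_i(\eta)=\{U(\eta):U\in L_i\}\subset\mathbb R^T$.

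An adapted process $U$ with $U(\eta)\in L_i(\eta)$ for all $\eta$ belongs to $L_i$. This is clear for $i>2$. For $i\le2$, adaptedness makes $U$ a combination of $e_{s,\omega}$, $e_{t,\omega}$ and, if $i=1$, $e_{t,\omega'}$. The condition at $\omega$, where $v_3$ vanishes, then fixes the ratio of the first two coefficients.

For $\varepsilon>0$, take the quadratic costs

$$J_i(U)=\tfrac12\|U\|^2+\tfrac1{2\varepsilon}\,\mathbb E\big(\operatorname{dist}(U(\cdot),L_i(\cdot))^2\big).$$

Then $S_i=(\mathrm{Id}+\Lambda_i/\varepsilon)^{-1}$, where $\Lambda_i$ is positive semidefinite with kernel $L_i$. As $\varepsilon\to0$, $S_i$ tends to the orthogonal projection onto $L_i$. Since $v_1\perp v_3$, the operator $M_\varepsilon=\sum_iS_iP_i$ tends to

$$M_0:\lambda\mapsto\sum_{q=1}^3\frac{\langle P_{i(q)}v_q,\lambda\rangle}{\|v_q\|^2}\,v_q.$$

By Sylvester's determinant identity,

$$\det(x\,\mathrm{Id}+M_0)=x^{\dim\mathcal H-3}\det\big(xI_3+G\operatorname{diag}(\|v_q\|^{-2})\big).$$

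This is negative for small $x>0$. Fix such an $x$, and then an $\varepsilon$ with $\det(x\,\mathrm{Id}+M_\varepsilon)<0$. This determinant is positive for large $x$, so $M_\varepsilon$ has an eigenvalue $-\mu<0$.

Choose $\ell\ne0$ with $M_\varepsilon^*\ell=-\mu\ell$. From $r_0=D$ and $r_{k+1}=r_k-\rho_kM_\varepsilon r_k$ we obtain

$$\langle\ell,r_k\rangle=\langle\ell,D\rangle\prod_{l<k}(1+\mu\rho_l).$$

If $\langle\ell,D\rangle\ne0$ and $\sum_k\rho_k=\infty$, then $\|r_k\|\to\infty$, and so $\|U_k\|\to\infty$. $\square$

One may still hope to stop before the instability develops. We return to a general probability space and measure what this achieves.

Fix $h\in(0,1]$, and let $\hat\lambda_k$ be the Uzawa iterates started at 0 with step $ha/N$. Define the *information error*

$$\delta=\max_i\sup_k\|\hat\lambda_k-P_i\hat\lambda_k\|.$$

Since $\hat\lambda_k\to\lambda_*$, these iterates form a relatively compact set. Kudo convergence therefore implies $\delta_n\to0$. By Lemma 1, the error of the relaxation is $O(\delta)$. Put

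$$\nu=\frac{c_-^2}{4c_+}=\frac{(\kappa-1)^2}{8\kappa(\kappa+1)},\qquad\theta_-=\frac1{1+\kappa(\nu+h/2)},\qquad\theta_+=\frac{1+h\nu}{1+\kappa\nu}.$$

**Theorem 8.** *Let $\kappa>1$ and $0<h\le1$.*

1. *For every problem and every information structure, DADP with step $ha/N$ satisfies $\inf_k\|U_k-U_*\|\le C\delta^{\theta_-}$. Here $C$ depends only on $N$, $a$, $\kappa$, $h$ and $\|\lambda_*\|$.*
2. *If $\kappa$ is rational, there is a problem with deterministic quadratic costs and bounded demand, with $N$ and $T$ depending on $\kappa$, for which the following holds. Along an increasing, Kudo-convergent sequence of finite information structures, and for some $c>0$,*

$$\|U_k-U_*\|\ge c\,\delta_n^{\theta_+}\quad\text{for all }n,\ \text{all }k,\ \text{and all steps }\rho_l\in(0,ha/N].$$

*In part 2, for every $n$, we also have $\|U_k\|\to\infty$ for all positive steps with $\sum_k\rho_k=\infty$.*

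As $h\to0$, both exponents tend to

$$\frac1{1+\kappa\nu}=\frac{8(\kappa+1)}{(\kappa+3)^2}<1.$$

This limiting exponent is sharp for irrational $\kappa$ too, by approximating $\kappa$ from below.

*Proof of part 1.* The map $F=\frac aN\sum_iS_i\circ P_i$ is 1-Lipschitz. For $\Delta=\lambda-\lambda'$, (2) gives

$$\langle F(\lambda)-F(\lambda'),\Delta\rangle\ge\frac1N\sum_i\big(c_+\|P_i\Delta\|^2-c_-\|P_i\Delta\|\,\|\Delta\|\big)\ge-\nu\|\Delta\|^2.$$

For linear responses, this is a case of Strang's bound on Jordan products [10].

Put $\nu'=\nu+h/2<1$. The DADP map $\lambda\mapsto\lambda+(ha/N)D-hF(\lambda)$ has Lipschitz constant at most $(1+2h\nu+h^2)^{1/2}\le e^{h\nu'}$. At $\hat\lambda_k$, it differs from Uzawa's map by at most $h\delta$. By induction,

$$\|\lambda_k-\hat\lambda_k\|\le\delta\,(e^{h\nu'k}-1)/\nu'.$$

Consequently,

$$a\|U^i_k-U^i_*\|\le\|P_i\lambda_k-\lambda_*\|\le\|\lambda_k-\hat\lambda_k\|+\delta+\|\hat\lambda_k-\lambda_*\|\le\frac\delta{\nu'}e^{h\nu'k}+e^{-hk/\kappa}\|\lambda_*\|.$$

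If $0<\delta\le1$, take the least $k$ with $e^{hk(\nu'+1/\kappa)}\ge1/\delta$. The right side is then at most $(e/\nu'+\|\lambda_*\|)\delta^{\theta_-}$. If $\delta=0$, let $k\to\infty$. If $\delta>1$, use $a\|U^i_0-U^i_*\|\le\|\lambda_*\|$.

*Proof of part 2.* Let $p=c_-/(2c_+)$, a rational number in $(0,1/2)$. Choose $N$ so that $m=Np^2$ is a positive integer. Let $I_i=\{i,\dots,i+m-1\}$ modulo $N$, viewed as a subset of $\{1,\dots,N\}$. Let $y_i\in\mathbb R^N$ be its indicator vector, and let $x=(1,\dots,1)$. Then

$$|y_i|=p|x|,\qquad\sum_iy_i=Np^2x.$$

Put $d_i=(y_i+px)/|y_i+px|$. The reflection $I-2d_id_i^\top$ maps $y_i$ to $-px$.

Take $T=N+1$. Let $\xi$ be uniform on $[0,1]$, with $\mathcal F_t=\sigma(\xi)$ for every $t$. The demand is $D_t=\xi$ for $t\le N$, and $D_{N+1}=1$. The costs are

$$J_i(U)=\frac12\,\mathbb E\bigg(\sum_{t\le N}U_t^2+(\kappa-1)\Big(\sum_{t\le N}d_{i,t}U_t\Big)^2+\kappa U_{N+1}^2\bigg).$$

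Thus each unit has a quadratic running cost and a quadratic final cost on one scalar stock. Here $a=1$ and $b=\kappa$. On the first $N$ stages, the response is multiplication by the matrix

$$H_i=I-(1-1/\kappa)d_id_i^\top=c_+I+c_-(I-2d_id_i^\top).$$

Hence

$$\sum_iH_iy_i=N(c_+p^2-c_-p)\,x=-N\nu x.\tag{6}$$

Let $\mathcal B_n$ be generated by the first $n$ binary digits of $\xi$. Take $\mathcal G^i_{t,n}=\mathcal B_{n+1}$ for $t\in I_i$, and $\mathcal G^i_{t,n}=\mathcal B_n$ otherwise. This information increases and Kudo-converges. The Uzawa iterates are uniformly bounded deterministic multiples of $\xi$ at the first $N$ stages, and are deterministic at the last. So $\delta_n=O(2^{-n})$.

Let $z=\mathbb E(\xi\mid\mathcal B_{n+1})-\mathbb E(\xi\mid\mathcal B_n)$, so that $|z|=2^{-n-2}$. For a process $X$, write

$$[X]=\big(\mathbb E(X_tz)/\mathbb E(z^2)\big)_{t\le N}.$$

Then $[D]=x$, and $[P_iX]$ is obtained from $[X]$ by setting the coordinates outside $I_i$ to zero.

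If $[\lambda_k]=q_kx$, then (6) gives $[r_k]=(1+N\nu q_k)x$. Hence $[\lambda_{k+1}]=q_{k+1}x$ with $q_{k+1}=q_k+\rho_k(1+N\nu q_k)$. At the last stage the price is deterministic, and the total supply is $N/\kappa$ times the price. Writing $h_l=N\rho_l$, we obtain by induction

$$[r_k]=\prod_{l<k}(1+h_l\nu)\;x,\qquad(r_k)_{N+1}=\prod_{l<k}(1-h_l/\kappa).$$

The first identity proves the divergence claim.

Now suppose that $h_l\le h$ for all $l$. Put $\tau=\sum_{l<k}h_l$, $\alpha=\nu/(1+h\nu)$ and $\beta=1/(\kappa-h)$. The two products are at least $e^{\alpha\tau}$ and $e^{-\beta\tau}$, respectively. A maximum dominates any weighted geometric mean, so

$$\sqrt N\,\|U_k-U_*\|\ge\|r_k\|\ge\max\big(2^{-n-2}e^{\alpha\tau},\,e^{-\beta\tau}\big)\ge(2^{-n-2})^{\beta/(\alpha+\beta)}.$$

Since $\beta/(\alpha+\beta)=\theta_+$ and $\delta_n=O(2^{-n})$, the bound follows. $\square$

On this problem, the relaxation reaches accuracy $\varepsilon$ with $2^n=O(1/\varepsilon)$ cells. With steps at most $ha/N$, DADP needs at least a constant times $\varepsilon^{-1/\theta_+}$ cells, whenever it is stopped. The exponent $1/\theta_+$ exceeds both 1 and $\kappa/9$.

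## 4 Examples

The constructions above were designed for generality and sharpness. Both kinds of failure already occur with two units and ordinary grids.

### 4.1 Two uniform grids

Let $D$ be uniform on $[0,1]$ and let $\mathcal F=\sigma(D)$. Take $j_1(u)=u^2/2$ and $j_2(u)=\kappa u^2/2$ with $\kappa>1$. The optimum gives the expensive unit $U_*^2=\alpha D$, where $\alpha=1/(1+\kappa)$.

Let $\mathcal G^1$ and $\mathcal G^2$ divide $[0,1]$ into $p$ and $q$ equal intervals, with $p>q\ge2$. Their intersection $\mathcal M$ has $\gcd(p,q)$ equal intervals. We claim that

$$\bar U^2=\alpha\,\mathbb E(D\mid\mathcal M)+\frac q{2p}\Big(\mathbb E(D\mid\mathcal G^2)-\mathbb E(D\mid\mathcal M)\Big).\tag{7}$$

Indeed, $V$ consists of all step functions on the merged grid, so $\Pi D$ is the midpoint of the current merged cell. A breakpoint belonging only to unit 2 has consecutive multiples of $1/p$ as its neighbours. Thus $\Pi D$ jumps there by $1/(2p)$, and so does $\bar U^2$. Since $\mathbb E(D\mid\mathcal G^2)$ jumps by $1/q$, the difference $\bar U^2-\frac q{2p}\mathbb E(D\mid\mathcal G^2)$ is $\mathcal M$-measurable.

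Any $\mathcal M$-measurable transfer between the units preserves feasibility in (5). Optimality therefore gives $\mathbb E(\bar U^1\mid\mathcal M)=\kappa\,\mathbb E(\bar U^2\mid\mathcal M)$. The two conditional expectations sum to $\mathbb E(D\mid\mathcal M)$, which proves (7).

With $(p,q)=(2n,n)$, the output tends to the optimum. With $(p,q)=(n+1,n)$, we get instead

$$\bar U_n^2\to\frac\alpha2+\frac12\Big(D-\frac12\Big).$$

The expensive unit serves half of every fluctuation in demand, whatever its cost. The limiting cost is at least $\kappa/96$, while the optimal cost is below $1/6$.

This example persists with compact control sets, which are assumed in [9, §5]. Restrict both controls to $[-2,2]$, an interval containing all values of $U_*$ and $\bar U$. The truncated responses still satisfy $\bar U^i=S_i(P_i\bar\lambda)$ and the monotonicity inequality used in Lemma 2. That proof is unchanged, and so is the limit.

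### 4.2 Forgetting one binary digit

Divergence also occurs with stagewise independent noise and with information that follows a Markovian recursion. Let $T=N=2$. A variable $\xi$, uniform on $[0,1]$, is revealed at stage 1, and there is no further noise. The demand is $(\xi,0)$. The costs are the expectations of

$$\tfrac12\big(u_1^2+(5u_1+u_2)^2\big)\qquad\text{and}\qquad\tfrac12\big((u_1+2u_2)^2+u_2^2\big),$$

where the subscripts denote stages. The response matrices are

$$H_1=\begin{pmatrix}1&-5\\-5&26\end{pmatrix},\qquad H_2=\begin{pmatrix}5&-2\\-2&1\end{pmatrix}.$$

Both units record $n+1$ binary digits of $\xi$ at stage 1. At stage 2, unit 1 drops the last digit and unit 2 keeps it.

Use the bracket notation from the proof of Theorem 8, and write $[\lambda_k]=(q_1,q_2)$. Unit 1 sees $(q_1,0)$ and unit 2 sees $(q_1,q_2)$. The coordinates of $[r_k]$ therefore sum to

$$1-(-4q_1)-(3q_1-q_2)=1+q_1+q_2.$$

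Each iteration multiplies this sum by $1+\rho_k$. So DADP diverges for every $n$ and every constant step, although the information Kudo-converges.

## 5 Dual Approximate Dynamic Programming with averaged prices

These failures can be removed without giving the units more information. Keep the subproblems of (3), but start each update from the average of the prices that the units actually saw:

$$\lambda_{k+1}=\frac1N\sum_iP_i\lambda_k+\frac aN\,r_k.\tag{8}$$

As before, only the functions $P_i\lambda_k$ need to be stored. When the information is common, (8) produces the same controls as DADP with step $a/N$. The proof below follows the usual argument for projected fixed points, as in [11].

**Proposition 9.** *For every problem and every information structure, the iteration (8) converges. With $\lambda_0=0$ and $\delta_*=\max_i\|\lambda_*-P_i\lambda_*\|$, we have*

$$\|U^i_k-U^i_*\|\le\frac1a\Big((1-1/\kappa)^k\|\lambda_*\|+\sqrt\kappa\,\delta_*\Big)\qquad\text{for all }i,k.$$

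*Proof.* The update can be written as

$$\lambda_{k+1}=\frac aND+\frac1N\sum_i(\mathrm{Id}-aS_i)(P_i\lambda_k).$$

By (2), it is a contraction with factor $1-1/\kappa$. The price $\lambda_*$ is a fixed point of the same formula with the projections removed.

Let $\eta_k=\max_i\|P_i\lambda_k-\lambda_*\|$. Then $\|\lambda_{k+1}-\lambda_*\|\le(1-1/\kappa)\eta_k$. Since $P_i(\lambda_{k+1}-\lambda_*)$ is orthogonal to $P_i\lambda_*-\lambda_*$, we get

$$\eta_{k+1}^2\le(1-1/\kappa)^2\eta_k^2+\delta_*^2.$$

Summing the geometric series gives $\eta_k^2\le(1-1/\kappa)^{2k}\|\lambda_*\|^2+\kappa\delta_*^2$. Finally, $a\|U^i_k-U^i_*\|\le\eta_k$. $\square$

Since $\delta_*\le\delta$, the limit of (8) has error $O(\delta)$, the same order as the bound for the relaxation in Lemma 1. Under Kudo convergence, its controls and their costs converge to the optimal ones, with no spectral gap and no early stopping.
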